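# Why Adaptively Collected Data Can Have Positive Bias Unless the Noise Is Gumbel

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample mean of a fixed arm in a fixed-length bandit experiment is widely believed to err on the low side. Nie, Tian, Taylor and Zou proved this under two conditions on the selection rule. To correct the bias they perturbed the decision statistics with Gumbel noise, chosen for computational convenience. We ask whether the choice of noise affects the *sign* of the bias. With three or more arms it does: Gumbel noise is the only nondegenerate noise under which every monotone decision statistic gives nonpositive bias. Under any other noise, some monotone statistic gives a prescribed suboptimal arm positive bias, and overestimates its mean by as many standard errors as we like with probability close to one. We also prove, contrary to published claims, that ε-Greedy and Gaussian Thompson Sampling can have positive bias. So can UCB1.

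## 1 INTRODUCTION

An algorithm that favors promising arms keeps sampling a lucky arm until its luck averages out, and abandons an unlucky arm early. Nie et al. (2018) turned this observation into a theorem: sample means have nonpositive bias if the selection rule satisfies *Exploit* and *Independence of Irrelevant Options* (IIO). Exploit says that a higher sample mean can only help an arm in the current round. IIO says that an arm's history does not affect the relative chances of the other arms.

The usual intuition involves Exploit alone, which makes IIO look like a technicality. The debiasing method of Nie et al. provides a natural test. It adds independent noise to each arm's decision statistic and selects the maximum. Every noise distribution preserves Exploit, and the authors remark that distributions other than the Gumbel could be used. Which ones preserve the negative bias?

**Our contributions.** We show that only the Gumbel distributions do (Theorem 1). The failure for other distributions is severe, however close to Gumbel they are. Any departure from IIO can be amplified until two competing arms carry out a prescribed optional stopping rule on a third (Theorem 2). The amplification rests on a rigidity property of symmetric choice rules (Lemma 2).

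We then consider ε-Greedy, Gaussian Thompson Sampling and UCB1, unmodified, and give a three-armed instance with positive bias for each (Theorem 3). The arm and the horizon are always fixed in advance. Proofs are in the Appendix.

**Related works.** The most general sign result we know is due to Shin et al. (2019, 2020). They prove nonpositive bias under *optimistic* sampling, in which an arm's count increases with each of its rewards. They obtain positive bias from adaptive stopping, extending Starr and Woodroofe (1968), and from adaptive choice of the reported arm.

Nie et al. (2018, Proposition 1 and Lemma 2) and Shin et al. (2019, Fact 3) list ε-Greedy and Thompson Sampling among the algorithms that satisfy their hypotheses. Theorem 3 shows that these applications, and the resulting conclusion, are false for three arms. Shin et al. also list UCB. This is correct for bonuses that do not depend on the round, but fails for UCB1 (Auer et al., 2002).

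Wang et al. (2026) compute the leading bias of UCB1 on a fixed instance as the horizon grows, and find it negative for arms that are not uniquely optimal. Our example is tuned to its horizon and does not conflict with this. Gore and Kalyanakrishnan (2026) show that indices computed from an arm's own history alone are incompatible with polylogarithmic regret. They study regret, whereas we study bias.

IIO is a form of the choice axiom of Luce (1959), and Yellott (1977) showed that this axiom singles out Gumbel noise in a single choice. What is new here is that its failure can always be turned into positive bias.

## 2 ONLY GUMBEL NOISE GUARANTEES NEGATIVE BIAS

**Model of noisy data collection.** There are $K$ arms. Arm $k$ has i.i.d. rewards $X^{(k)}_1,X^{(k)}_2,\dots$ with finite mean $\mu_k$, independent across arms. Its $i$-th pull reveals $X_i^{(k)}$. After $t$ rounds it has count $N_t^{(k)}$ and sample mean $\bar X_t^{(k)}$. Every algorithm starts by pulling each arm once. The bias at horizon $T\ge K$ is $\mathbb E\bar X_T^{(k)}-\mu_k$. When the variance $\sigma_k^2$ is positive and finite, put
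$$Z_T^{(k)}=\sqrt{N_T^{(k)}}\,\big(\bar X_T^{(k)}-\mu_k\big)/\sigma_k .$$

An *index* is a function $U:\mathbb R\times\mathbb N\to\mathbb R$ that is nondecreasing in its first argument. Given an index and a noise distribution $F$, round $t+1$ selects
$$\arg\max_k\ U\big(\bar X_t^{(k)},N_t^{(k)}\big)+\xi_t^{(k)},\qquad \xi_t^{(k)}\overset{\text{iid}}\sim F, \tag{1}$$
with ties broken uniformly. This rule treats all arms alike, does not depend on the round, and satisfies Exploit.

**Example.** The index $U(x,n)=x$ gives noisy Greedy. Adding a bonus that depends on $n$ gives noisy confidence bound rules such as lil' UCB.

**Theorem 1.** *Let $K\ge3$ and suppose that $F$ is not a point mass.*

*(a) Suppose $F$ is Gumbel, that is, $F(x)=\exp(-e^{-(x-x_0)/\tau})$ for some $x_0$ and $\tau>0$. Then for every index, all reward distributions, every $T$ and every $k$, we have $\mathbb E\bar X_T^{(k)}\le\mu_k$. Also $\mathbb EZ_T^{(k)}\le0$ whenever $Z_T^{(k)}$ is defined.*

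*(b) Suppose $F$ is not Gumbel. Take any reward distributions with distinct means and finite variances, and any suboptimal arm $k$ with $\sigma_k>0$. For every $z\in\mathbb R$ and $\eta>0$ there are an index and a horizon $T$ such that*
$$\mathbb E\bar X_T^{(k)}>\mu_k\qquad\text{and}\qquad \Pr\big[Z_T^{(k)}>z\big]>1-\eta .$$

Part (a) is essentially the theorem of Nie et al., included for contrast. Part (b) covers Gaussian, Laplace and logistic noise, among others. Three arms are necessary, because Exploit alone suffices for two (Nie et al., 2018, Proposition 2).

*Intuition behind the proof.* When arm 1 looks good, it receives a few extra pulls at once. Under IIO this only postpones the pulls of the other arms. Without IIO it also changes how arms 2 and 3 progress relative to each other. A suitable index amplifies this change until arm 3 reaches a stage at which it takes all remaining rounds. The lucky sample mean of arm 1 is then frozen, while an unlucky one would have been diluted by further sampling.

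## 3 QUANTITATIVE CHARACTERIZATION OF THE FAILURE

Let $p(u)=(p_1(u),p_2(u),p_3(u))$ be the selection probabilities in (1) for three arms with index values $u=(u_1,u_2,u_3)$. Let $w\in(0,\infty]$ be the diameter of the support of $F$, and let $I=(-w/2,w/2)$. All three probabilities are positive on $I^3$, and permuting $u$ permutes $p(u)$.

**Definition 1 (IIO).** The rule satisfies IIO on $I$ if $p_2(u)/p_3(u)$ does not depend on $u_1$ for $u\in I^3$.

The following is a version of Yellott's theorem without regularity assumptions.

**Lemma 1.** *If IIO holds on $I$, then $F$ is Gumbel.*

**Following a head start.** While the index values stay at $u$, the vector of counts moves with average velocity $p(u)$. The displacement between two such trajectories, ignoring shifts in time, lies in the plane $V_u=\mathbb R^3/\mathbb Rp(u)$.

Suppose arm $k$ changes its index value when its count reaches a threshold, so that $u$ becomes $u'$. We call this a *$k$-step*. Both trajectories cross the threshold at the same $k$-th coordinate, so the step acts on displacements by
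$$V_u\to V_{u'},\qquad \delta\mapsto\delta-\frac{\delta_k}{p_k(u)}\,p(u).$$
A *path* $\gamma$ is a finite sequence of steps in $I^3$, and $M_\gamma$ is the composition of their maps. The unit vector $e_1$ represents a head start for arm 1.

**Definition 2 (Reversal).** A path $\gamma$ ending at $u$ is a reversal if $\delta=M_\gamma e_1$ satisfies $\delta_1/p_1(u)<\delta_3/p_3(u)$. In words, a head start leaves arm 1 behind schedule relative to arm 3.

**Lemma 2.** *If IIO fails on $I$, then a reversal exists.*

Nested copies of a reversal can stop an arm at the first interim analysis at which it looks good.

**Theorem 2.** *In the setting of Theorem 1(b), fix $1=s_1<\dots<s_R$ and thresholds $z_1,\dots,z_{R-1}$. Put $n_j=\lfloor s_jn\rfloor$. Let $J$ be the first $j<R$ at which the average of the first $n_j$ rewards of arm $k$ exceeds $\mu_k+z_j\sigma_k/\sqrt{n_j}$, with $J=R$ if there is none. There are indices $U_n$ and a constant $C$ such that, with $T=n^2$ and $n\to\infty$,*
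$$\Pr\big[n_J\le N_T^{(k)}\le n_J+C\sqrt n\big]\to1,\qquad \Pr\big[N_T^{(k)}<n/2\big]=o(1/n).$$

Thus a fixed-horizon rule that satisfies Exploit can sample to a foregone conclusion, in the sense of Anscombe (1954).

## 4 POSITIVE BIAS IN COMMON BANDIT ALGORITHMS

The indices above are built for the purpose, but familiar algorithms also violate IIO. ε-Greedy selects a uniformly random arm with probability $\epsilon$, and the arm with the highest sample mean otherwise. Take $K=3$ and $\epsilon=0.1$, with arm 2 ahead of arm 3. The odds of selecting arm 2 rather than arm 3 are $1:1$ when arm 1 leads and $28:1$ when it does not.

This violation is easy to miss. For a fixed random seed, arm 1 does not affect which other arm would be chosen. However, conditioning on arm 1 not being chosen changes the distribution of the seed. The same happens in Thompson Sampling, which selects the largest of independent posterior draws. UCB1 maximizes $\bar X_t^{(k)}+(2\ln t/N_t^{(k)})^{1/2}$, so pulls of arm 1 affect the comparison of arms 2 and 3 through $t$.

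**Theorem 3.** *In each of the following settings there are reward distributions and a horizon $T$ with $\mathbb E\bar X_T^{(1)}>\mu_1$.*

*(a) ε-Greedy with rewards in $[0,1]$, for any $K\ge3$ and $\epsilon\in(0,1)$ with $K(1-\epsilon)/\epsilon\ge3/4$. This includes $K=3$ with any $\epsilon\le0.8$.*

*(b) Thompson Sampling with $K=3$ and a unit-variance Gaussian likelihood, where either (i) all rewards are $\mathcal N(\mu_k,1)$ and the arms have suitable Gaussian priors, or (ii) all arms have the prior $\mathcal N(0,1)$ and arm 1 has $\mathcal N(\mu_1,1)$ rewards.*

*(c) UCB1 with $K=3$ and two-valued rewards in $[0,1]$.*

## 5 DISCUSSION

Favoring a promising arm in every round does not imply favoring it over the whole experiment. Among the rules (1) with nondegenerate noise, IIO is exactly the condition for a universal guarantee of nonpositive bias. This gives a statistical reason to prefer Gumbel noise. It also means that sample means from experiments with three or more arms cannot be presumed conservative.

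These are worst-case results. The index in Theorem 1(b) depends on the instance. The examples in Theorem 3 establish only the sign, and their biases are very small. We have not determined the sign for Thompson Sampling with both a common prior and a correct likelihood, or for ε-Greedy and UCB1 with Gaussian rewards.

## A Proofs of the main results

Fix an arm with rewards $X_i$, mean $\mu$ and final count $N$. For any function $g$, the variable $g(N)\mathbb 1\{N<i\}$ is independent of $X_i$. Hence
$$\mathbb E\Big[g(N)\sum_{i=1}^N(X_i-\mu)\Big]=\sum_{i=1}^T\mathbb E\big[(X_i-\mu)g(N)\big]. \tag{2}$$
For $g(N)=1/N$ the left side is the bias. Related identities appear in Bowden and Trippa (2017) and Shin et al. (2019).

### Proof of Theorem 1(a)

We use the exponential embedding of Athreya and Karlin (1968). Let each arm wait, between consecutive pulls, for an independent unit exponential divided by $e^{U/\tau}$, where $U$ is its current index value. Under Gumbel noise the selection probabilities are proportional to $e^{U/\tau}$, so the pulls occur in the order prescribed by (1).

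Raising one reward of arm $k$ can only bring that arm's pull times forward, and leaves the other pull times unchanged. Thus $N$ is nondecreasing in each $X_i$. For nonincreasing $g$, conditioning on everything except $X_i$ shows that each term on the right of (2) is nonpositive. Take $g(N)=1/N$ and $g(N)=N^{-1/2}$. ∎

### Proof of Lemma 1

By symmetry and IIO, $p_i(u)/p_j(u)=\rho(u_i,u_j)$ for a single function $\rho$. Evaluating at $(x,y,0)$ gives $\rho(x,y)=v(x)/v(y)$, where $v(x)=\rho(x,0)$ is nondecreasing. Translation invariance shows that $\rho(x,y)$ depends only on $x-y$. So $\log v$ is monotone and midpoint-affine, hence affine. Therefore $p_k(u)\propto e^{\beta u_k}$ on $I^3$ for some $\beta\ge0$.

An atom of $F$ would make $p_1(x,0,0)$ jump at $x=0$, so $F$ has no atoms. If $w<\infty$, then $p_3(x,x,-x)\to0$ as $x\uparrow w/2$, contradicting the formula for $p$. So $I=\mathbb R$. Also $\beta>0$, because $p_1(x,0,0)\to1$ as $x\to\infty$.

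Now $p_1(0,-s,-t)$ is the joint distribution function of $(\xi^{(2)}-\xi^{(1)},\xi^{(3)}-\xi^{(1)})$. This pair therefore has the same law as under Gumbel noise of scale $1/\beta$. We finish as in Kotlarski (1967). Let $\psi(t)$ be the characteristic function of $F$ divided by the Gumbel characteristic function $\Gamma(1-it/\beta)$, which has no zeros. Then $\psi(s)\psi(t)\psi(-s-t)=1$. It follows that $|\psi|=1$ and $\psi(s+t)=\psi(s)\psi(t)$. So $\psi(t)=e^{ix_0t}$ and $F$ is Gumbel. ∎

### Proof of Lemma 2

Assume there is no reversal. We deduce IIO.

Each step is a linear isomorphism whose inverse is the reversed step. Orient $V_u$ by $\omega_u(a,b)=\det(a,b,p(u))$. For representatives with $a_k=b_k=0$, this determinant is $p_k(u)$ times a quantity independent of $u$. So every step preserves orientation.

Since $\omega_u(\delta,e_2)=\delta_1p_3(u)-\delta_3p_1(u)$, our assumption says that $\omega(M_\gamma e_1,e_2)\ge0$ for every path. Cyclic relabeling gives $\omega(M_\gamma e_k,e_{k+1})\ge0$, with subscripts modulo 3. Applying the case $k=3$ to the reversed path and transporting forward also gives $\omega(e_3,M_\gamma e_1)\ge0$.

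At $u=0$ we have $p=(1/3,1/3,1/3)$. Identify $V_0$ with the Euclidean plane so that $e_1,e_2,e_3$ have equal lengths and angles $0^\circ,120^\circ,240^\circ$. Let
$$C_k=\{M_\gamma e_k:\ \gamma\text{ is a path ending at }0\}.$$
The inequalities above confine $C_1$ to angles in $[-60^\circ,60^\circ]$. Exchanging arms 2 and 3 shows that $C_1$ is symmetric about $e_1$. Its closed convex cone $S_1$ is therefore a sector with angles $[-\theta,\theta]$ for some $\theta\in[0^\circ,60^\circ]$. The corresponding cones $S_2,S_3$ are its rotations by $120^\circ$ and $240^\circ$.

Let $M$ be the map of a loop at $0$. Appending the loop or its reverse to a path shows that $MC_k=C_k$, so $MS_k=S_k$. Since $M$ preserves orientation, it preserves the counterclockwise boundary ray of each sector. These rays have angles $\theta$, $\theta+120^\circ$ and $\theta+240^\circ$, and span three distinct lines. Hence $M$ is a positive scalar. Consequently any two paths with the same endpoints have the same map, up to a positive factor.

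Consider the path $(x,y,z)\to(x,0,z)\to(x,0,0)\to0$. Its first two steps fix $e_1$. Since $p_2=p_3$ at $(x,0,0)$, its last step sends $e_1$ to a positive multiple of $-(e_2+e_3)$, which equals $e_1$ in $V_0$. Any two points can be joined through $0$ by such paths. So *every* path sends $e_1$ to a positive multiple of $e_1$.

Apply this to a single 1-step from $u$ to $u'$, and compare the representatives with zero first coordinate. We find that $(p_2(u),p_3(u))$ is proportional to $(p_2(u'),p_3(u'))$. This is IIO. ∎

### Proof of Theorem 2

Label the target arm 1, the best arm 3, and any other arm 2. By Lemmas 1 and 2 there is a reversal $\gamma=(u^0,\dots,u^q)$. Let $p_*>0$ be the smallest selection probability over all triples of index values that occur in it.

For right-continuous step functions $g_k$ taking these values, with finitely many jumps, consider the flow
$$\dot y=p\big(g_1(y_1),g_2(y_2),g_3(y_3)\big). \tag{3}$$
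Each coordinate increases at a speed in $[p_*,1]$. So from each starting point there is a unique solution, and it is piecewise linear.

**Step 1: one block.** Put $y^i=\sum_{l<i}p(u^l)$ and $a=y^{q+1}$. Let $g_k=u_k^i$ on $[y_k^i,y_k^{i+1})$, and let $g_k=u^q_k$ from $a_k$ onward. The solution from $0$ performs the steps of $\gamma$ at times $1,\dots,q$ and then reaches $a$.

For small $h\in(0,a_1)$, the solution from $he_1$ performs the steps in the same order. It performs the last one at a point $b$ with $b_k<a_k$ for all $k$. It then follows the line $a+h\delta+\mathbb Rp(u^q)$, where $\delta=M_\gamma e_1$. Because $\gamma$ is a reversal, this line reaches $y_3=a_3$ with $y_1=a_1-c$ for some $c>0$.

**Step 2: nested blocks.** For $\lambda\in(0,1)$, put $A_1=0$ and $A_{j+1}=A_j+\lambda^{j-1}a$ for $j\le R$. Define
$$G_k(y)=g_k\big((y-A_{j,k})/\lambda^{j-1}\big)\quad\text{on }[A_{j,k},A_{j+1,k}),$$
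and let $G_k=u_k^q$ from $A_{R+1,k}$ onward. With $G$ in place of $g$, the solution of (3) from $0$ visits every $A_j$.

**Property 1.** For small $\lambda$, the solution from $A_j+\lambda^{j-1}he_1$ reaches a point with $y_3>A_{R+1,3}$ and $y_1<A_{j+1,1}$.

To see this, translate and rescale so that block $j$ is the block of Step 1. In coordinate $k$, the later blocks then lie in $[a_k,(1+\lambda')a_k]$, where $\lambda'=\lambda/(1-\lambda)$. The solution reaches $b$ as before. Afterwards, while $y_1<a_1$, its velocity is $p(u^q)$ unless $y_2$ or $y_3$ lies in a later block. That happens for total time at most $d=\lambda'(a_2+a_3)/p_*$. So each coordinate stays within $d$ of the straight-line motion. At time $c/2$ after that motion reaches $y_3=a_3$, we have
$$y_1\le a_1-c/2+d,\qquad y_3\ge a_3+p_*c/2-d.$$
For small $\lambda$ these give $y_1<a_1$ and $y_3>(1+\lambda')a_3$. Fix such a $\lambda$.

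**Step 3: the index.** For now we allow index values $\pm\infty$, interpreted as limits of $\pm B$ as $B\to\infty$. Put $m=\lfloor\sqrt n\rfloor$. Give each arm $k$ a window of counts $[\alpha_k,\beta_k)$ and an index $U_k$. Before its window $U_k=+\infty$. After its window $U_k=-\infty$, except that $U_3=+\infty$. Inside the windows we proceed as follows.

- Arm 3 has a window of length $\lceil mA_{R+1,3}\rceil$. Arm 2 has one of length $\lceil m(A_{R+1,3}/p_*+1)\rceil$. For these two arms, $U_k(x,\alpha_k+i)=G_k(i/m)$.
- The window of arm 1 starts at $n$ and ends with its $R$-th block. Its $j$-th block consists of the counts $n_j+i$ with $0\le i<m\lambda^{j-1}a_1$. There $U_1(x,n_j+i)=G_1(A_{j,1}+i/m)$, with one exception: $U_1=+\infty$ if $j<R$, $i<m\lambda^{j-1}h$ and $x>\mu_1+z_j\sigma_1/\sqrt{n_j}$. Between blocks $U_1=+\infty$.
- All other arms have empty windows.

For large $n$ we can place the windows between $n/2$ and $O(n)$ so that $\mu_k<\mu_{k'}$ implies $\beta_k\le\alpha_{k'}$. For such a pair, at every count, either $U_k=-\infty$ or $U_{k'}=+\infty$.

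Define $U(x,N)=U_k(x,N)$, where $\mu_k$ is the mean nearest to $x$, taking the smaller one in a tie. Each $U_k$ is nondecreasing in $x$. By the ordering of the windows, so is $U$.

**Step 4: passage to the flow.** Two events hold with probability tending to one. By the strong law, at all counts from $n/2$ onward, each arm's running mean is nearest to its own true mean. By Donsker's theorem, the threshold comparison in each block $j<R$ has the same outcome throughout the block as at $n_j$. Condition on rewards for which both events hold.

Rounds in which some arm has index $+\infty$ only carry such arms to the ends of their $+\infty$ stretches. Call the other rounds *contested*. Record the position of arm 1 at count $n_j+i$ as $A_{j,1}+i/m$, and that of arm $k\in\{2,3\}$ at count $\alpha_k+i$ as $i/m$. Let each contested round last $1/m$ units of time.

Between head starts of arm 1, the position is the integral of the velocity in (3), plus a martingale with variance $O(1/m)$ on bounded intervals, plus a rounding error $O(1/m)$. These processes are tight. Every limit is Lipschitz and has all speeds at least $p_*$, so it spends no time at a discontinuity of $G$. It therefore solves (3). By uniqueness, the position converges to the flow in probability, uniformly on bounded intervals. This argument applies until an arm leaves its window. The window of arm 2 is too long for it to leave before arm 3 does.

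Thus arm 1 reaches count $n_J$ at a position converging to $A_J$. If $J=R$, it receives only $O(m)$ further pulls, since its index then becomes $-\infty$ and that of arm 3 never does. If $J<R$, its position jumps by $\lambda^{J-1}h+o(1)$. By Property 1, with probability tending to one, arm 3 then leaves its window while arm 1 is still in block $J$ with a finite index. Arm 3 takes every later round. All this happens within $O(n)$ rounds, which proves the first assertion.

At counts below $n/2$, arm 1 has index $+\infty$ regardless of its rewards, so it is selected with probability at least $1/K$. Hence $\Pr[N_T^{(1)}<n/2]$ is exponentially small.

**Step 5: finite values.** The function $U$ takes finitely many values. Replace $\pm\infty$ by $\pm B$. For large $B$ this preserves monotonicity and changes the joint law of the rewards and the first $T$ selections by at most $n^{-2}$ in total variation. ∎

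### Proof of Theorem 1(b)

Apply Theorem 2 with $s_j=2^{j-1}$, $z_j=z$ and $R\ge2$. Let $W$ be a standard Brownian motion. Let $J^*$ be the first $j<R$ with $W(s_j)>z\sqrt{s_j}$, or $R$ if there is none. Donsker's theorem gives
$$Z_T^{(k)}\Rightarrow \frac{W(s_{J^*})}{\sqrt{s_{J^*}}},\qquad \sqrt n\,\big(\bar X_T^{(k)}-\mu_k\big)\Rightarrow\sigma_k\frac{W(s_{J^*})}{s_{J^*}}.$$
The first limit exceeds $z$ exactly when $W(s_j)/\sqrt{s_j}>z$ for some $j\le R$. This sequence is a stationary ergodic Gaussian autoregression, so the probability exceeds $1-\eta$ for large $R$. Fix such an $R$.

The expectations also converge in the second limit. Running means form a backward martingale. By Doob's inequality, their largest deviation from $\mu_k$ at counts at least $i$ has $L^2$ norm at most $2\sigma_k/\sqrt i$. This gives uniform integrability on $\{N\ge n/2\}$. By Cauchy–Schwarz, the complement contributes at most $2\sigma_k\sqrt{n\Pr[N<n/2]}=o(1)$.

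Finally, telescoping gives
$$\mathbb E\frac{W(s_{J^*})}{s_{J^*}}=-\sum_{j<R}\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\,\mathbb E\big[W(s_j)\mathbb 1\{J^*>j\}\big].$$
An increasing and a decreasing function of independent variables have nonpositive covariance (Harris's inequality). Applied to the increments of $W$, this makes every expectation on the right nonpositive. The one with $j=1$ is strictly negative. So the bias is positive for large $n$. ∎

## B ε-Greedy: proof of Theorem 3(a)

The algorithm is invariant under increasing affine maps of the rewards, so any bounded example suffices. Let $B=3T$. Arm 1 pays $0$ with probability $\rho$, and $1$ otherwise. Arms beyond the third always pay $-1$. Arms 2 and 3 pay as follows.

| Arm | Reward | Probability | Stage |
|---|---|---|---|
| 2 | $1/4$ | $1-b-c$ | low |
| 2 | $B^2$ | $b$ | high |
| 2 | $-B^3$ | $c$ | dead |
| 3 | $-1$ | $1-\beta-\gamma-\kappa$ | asleep |
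| 3 | $B$ | $\beta$ | awake |
| 3 | $-B^2$ | $\gamma$ | stalled |
| 3 | $B^3$ | $\kappa$ | final |

An arm's current stage is that of the reward of largest magnitude it has produced. Call arm 1 *up* if its sample mean is at least $1/2$, and *down* if it is $0$. Up to round $T$, arm 1 never leads once arm 3 is final. Before that, the sample means are ordered as
$$\text{high}>\text{awake}>\text{up}>\text{low}>\text{down}>\text{all others}. \tag{4}$$

**Reduction to two scenarios.** In scenario $+$, all rewards of arm 1 equal $1$. In scenario $-$, its first reward is $0$ and the rest equal $1$, so it is down until its second pull. A single zero in any later position leaves it up throughout and changes nothing. By (2), for fixed $T$ and $\rho\to0$,
$$\text{bias}=\rho\,\mathbb E\big[1/N^+-1/N^-\big]+O(\rho^2). \tag{5}$$

Run the stage process defined by (4) forever, with arm 3 leading once it is final. This process does not depend on $T$. Let $G^\pm$ be the total number of greedy pulls of arm 1, and $G_T^\pm$ the number by round $T$. The $G^\pm$ have all moments, since in each round arm 3 becomes final with probability at least $\epsilon\kappa/K$.

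Use the same exploration rounds in both scenarios. Then $N^\pm=1+E_T+G_T^\pm$, where $E_T\sim\mathrm{Bin}(T-K,\epsilon/K)$. Since $T/(1+E_T)$ is bounded in every $L^p$, uniform integrability gives
$$(\epsilon T/K)^2\,\mathbb E\big[1/N^+-1/N^-\big]\to\mathbb EG^--\mathbb EG^+ .$$
It suffices to make this limit positive. We then choose $T$ large, and finally $\rho$ small in (5).

**Comparing the scenarios.** Let rounds arrive as a Poisson process of rate $K/\epsilon$. Each arm is explored at rate $1$, and the leader receives greedy pulls at rate $D=K(1-\epsilon)/\epsilon$. Let $\zeta$ be the time at which arm 3 becomes final, and $L_k$ the expected time for which arm $k$ leads before $\zeta$. Then $\mathbb EG=DL_1$.

Counting the pulls of arm 3 gives $(1-\kappa)/\kappa=\mathbb E\zeta+DL_3$. Also $\mathbb E\zeta=L_1+L_2+L_3$. Hence
$$L_1^--L_1^+=(D+1)(L_3^+-L_3^-)-(L_2^--L_2^+). \tag{6}$$

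First let $\kappa\to0$. The quantities $L_2,L_3$ converge to their values at $\kappa=0$, since the leading times are dominated by exponentials of rates $c$ and $\gamma$. At $\kappa=0$, arm 2 visits the high stage with probability $b/(b+c)$ and leads there for mean time $1/((D+1)c)$, in both scenarios. It leads in the low stage only while arm 1 is down, which lasts for mean time at most $1$. So $L_2^--L_2^+\le1$.

Next let $c\to0$. Then $L_3$ converges to the expected time in the state (low, awake). This state is visited at most once, for mean time $1/(b+(D+1)\gamma)$. The chance of visiting it differs between the scenarios only if the initial state is (low, asleep).

Put $s=\beta+\gamma+b$. From (low, asleep), that chance is $\beta/s$ when arm 1 is up. When arm 1 is down, it recovers at rate $1$, while arm 2 leads and turns high at rate $(D+1)b$. The chance is then $(\beta+\beta/s)/(1+s+Db)$. Therefore
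$$L_3^+-L_3^-=(1-b)(1-\beta-\gamma)\cdot\frac\beta s\cdot\frac{Db}{1+s+Db}\cdot\frac1{b+(D+1)\gamma}.$$
With $(\beta,b,\gamma)=(\eta,\eta^2,\eta^3)$ and $\eta\to0$, this tends to $D$. Since $D\ge3/4$, we have $D(D+1)-1>0$. Choosing $\eta$, then $c$, then $\kappa$ sufficiently small makes (6) positive. ∎

## C Thompson Sampling: proof of Theorem 3(b)

Give arm 1 rewards $\mathcal N(\mu,1)$ and prior $\mathcal N(0,1)$. Arms 2 and 3 will have means $5L+O(1)$ and $6L+O(1)$, where $L\to\infty$. Let $T=\lceil e^{45L^2}\rceil$ and $H_L(\mu)=\mathbb E[1/N]$, where $N=N_T^{(1)}$.

Differentiating the density of the first $T$ rewards of arm 1 and using (2) shows that the bias is $H_L'(\mu)$. It therefore suffices to find $\mu'<\mu''$ with $H_L(\mu')<H_L(\mu'')$.

### C.1 An initial race

Suppose that after one pull, arm $k\in\{2,3\}$ has posterior $\mathcal N(c_k+\zeta_k/v,\,1/v)$. Here $c_2=-1$, $c_3=1$, $v$ is fixed, and the $\zeta_k$ are independent standard normals. Let $J$ be the first of these two arms to be pulled again, and $R$ the count of arm 1 at that time. Then $R$ is almost surely finite, since the posterior means of arm 1 stay bounded. Put $M_2=3$, $M_3=2$ and
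$$H(\mu)=\mathbb E\big[1/\max(R,M_J)\big].$$

**Lemma 3.** *There are $\mu'<\mu''$ with $H(\mu')<H(\mu'')$.*

*Proof.* Consider two rounds of draws from the two posteriors above. In round $i$, let $A_i$ be the average of the draws, and $D_i$ the draw of arm 3 minus that of arm 2. The $A_i$ are centered Gaussians with some variance $s$, independent of $(D_1,D_2)$. The $D_i$ have mean $2$ and correlation $1/(v+1)$.

The draws $\theta_1,\theta_2$ of arm 1 at counts 1 and 2 have laws $\mathcal N(\mu/2,3/4)$ and $\mathcal N(2\mu/3,5/9)$. Arm 1 wins the first round on the event $E=\{\theta_1-A_1>|D_1|/2\}$. Thus, with $H_\infty=1/3+\Pr[D_1>0]/6$,
$$H(\mu)=H_\infty+\tfrac16\Pr[E]\big(\Pr[D_2>0\mid E]-\Pr[D_1>0\mid E]\big)+O(\Pr[R\ge3]).$$

Let $\mu\to-\infty$. Conditioning on $E$ multiplies the density of $D_1$ at $d$ by a constant times
$$\Phi\Big(\frac{\mu-|d|}{2\sqrt{3/4+s}}\Big).$$
So, given $E$, the variable $|\mu|D_1$ converges to a symmetric Laplace law. The difference of conditional probabilities therefore tends to $\Pr[D_2>0\mid D_1=0]-1/2$. This is positive, because $\mathbb E[D_2\mid D_1=0]=2v/(v+1)$. Moreover,
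$$\ln\Pr[E]\sim-\frac{\mu^2/8}{3/4+s},\qquad \Pr[R\ge3]\le\Pr[\theta_2>A_2]\le\exp\Big(-\frac{2\mu^2/9}{5/9+s}\Big).$$
Hence $\Pr[R\ge3]=o(\Pr[E])$. So $H(\mu)$ tends to $H_\infty$ from strictly above, which proves the lemma. ∎

### C.2 Takeover

Say that arm $J\in\{2,3\}$ *takes over* if its posterior mean, at its current and all later counts, exceeds the current posterior means of both other arms by a fixed positive multiple of $L$. The following statements then hold with probability tending to one.

By a union bound, the next $\lceil e^L\rceil$ rounds all go to arm $J$. After that, all its draws up to round $T$ are $\mu_J+o(L)$. An arm with posterior precision $\nu$ and posterior mean $xL+O(1)$, lower than $\mu_J$ by a multiple of $L$, beats such a draw with probability
$$\exp\big(-\tfrac\nu2(\mu_J/L-x)^2L^2+o(L^2)\big). \tag{7}$$

For arm 1 at counts $1,2,3$, the coefficients of $-L^2$ are $25,\ 37.5,\ 50$ if $J=2$, and $36,\ 54,\ 72$ if $J=3$. Compare these with $45$. Provided the remaining arm's posterior mean stays below $\mu_J$ by a multiple of $L$, arm 1 finishes with count $M_J$, or with its count at the takeover if that is larger.

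### C.3 The two instances

**Case (i).** Let $\mu_2=5L$ and $\mu_3=6L$. Give arm $k\in\{2,3\}$ the prior $\mathcal N\big((4c_k-\mu_k)/3,\,1/3\big)$. This produces the race with $v=4$, whose law does not depend on $L$.

At count $n\ge2$, the winner's posterior mean is $\mu_J(n-1)/(n+3)+O(1)$, so it takes over. The loser is never pulled again, because its coefficient in (7) is at least $50$. Thus $H_L\to H$ pointwise, and Lemma 3 finishes this case.

**Case (ii).** All priors are $\mathcal N(0,1)$. Fix a small $q>0$. With probability $q$, a reward of arm $k\in\{2,3\}$ is *null*, meaning that it is drawn from $\mathcal N(2c_k,1)$. Otherwise arm 2 pays $5L/(1-q)$. Arm 3 pays $L$ with probability $1-q-q^3$, and a *jackpot* $(5+q+q^3)L/q^3$ with probability $q^3$.

Discard the following events, which have total probability $O(q^3)$:

- One of the first five rewards of arm 3 is a jackpot.
- Both first rewards are null, and so is one of the two second rewards.
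- For some $n$, the number of non-null rewards among the first $n$ of arm 2 lies in $[1,(n+1)/5]$. This has probability at most $\sum_{n\ge4}2^nq^{3n/4}$.

Condition on the types of all rewards. From its first non-null reward onward, arm 2 has posterior mean at least $L-O(1)$. By the strong law, arm 3 similarly has posterior mean at least a positive multiple of $L$.

If the first reward of arm 2 is not null, arm 2 takes over at once. If it is null and that of arm 3 is not, arm 3 takes over at once. If both are null, the race with $v=2$ is run and its winner takes over.

When arm 2 takes over, arm 3 has posterior mean below $L$ at counts up to five. Its coefficient in (7) at count five is at least $48$, so it goes no further. When arm 3 takes over, arm 2 has posterior mean at most $5L/(1-q)+O(1)$ at all counts. Section C.2 therefore applies in both cases, and
$$H_L(\mu)=\frac{1-q}3+\frac{q(1-q)}2+q^2H(\mu)+O(q^3)+o(1),$$
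with the $O(q^3)$ term uniform in $L$. Take $\mu',\mu''$ from Lemma 3, then $q$ small, then $L$ large. ∎

## D UCB1: proof of Theorem 3(c)

We arrange that the rewards of arm 1 matter in exactly one comparison, and that winning this comparison costs it pulls. Ties are broken by a fixed order. Write $r_s=\sqrt{2\ln s}$. Unless stated otherwise, asymptotic notation refers to $t\to\infty$.

**The instance.** Let $t$ be a large prime and $T=t^2$. Choose an odd $n\sim12.5\ln t$ and a prime $m\sim2t/3$. Put $l=t-n-m$, $j=\lfloor5m/6\rfloor$ and $i=\lfloor5l/9\rfloor$.

Arms 2 and 3 pay $0$ with probability $q$, and otherwise pay $b$ and $c$ respectively. Take $b=0.6+o(1)$ and define
$$x_2=bj/m,\qquad x_3=ci/l,\qquad h=x_2+r_t/\sqrt m,\qquad a=h-r_t/\sqrt n .$$
Choose $c$ in the nonempty open interval on which
$$r_t\big(l^{-1/2}-m^{-1/2}\big)<x_2-x_3<r_{t+1}\big(l^{-1/2}-m^{-1/2}\big). \tag{8}$$
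Then $a\to0.1$, $x_2,x_3\to0.5$ and $c\to0.9$. Also $x_3+r_t/\sqrt l$ is below $h$ by $o(1/t)$. Arm 1 pays $a\pm\delta$ with equal probabilities.

**Only one comparison matters.** Temporarily set $\delta=0$. Consider all possible ties between arm 1 and another arm after $s$ rounds, for $3\le s<T$. By avoiding finitely many values of $b$, and then of $c$, we exclude all such ties except those with arm 2 when its fraction of nonzero rewards is $j/m$. If arms 1 and 2 then have counts $n'$ and $m'$, the tie requires
$$r_s\big(n'^{-1/2}-m'^{-1/2}\big)=r_t\big(n^{-1/2}-m^{-1/2}\big)\ne0 .$$
So $\ln s/\ln t$ is algebraic. By the Gelfond–Schneider theorem, $t^x$ is transcendental for every irrational algebraic $x$. Hence the ratio is rational and $s$ is a power of the prime $t$, which forces $s=t$. Since $j/m$ is in lowest terms and $2m>t$, we get $m'=m$, and then $n'=n$.

Take $\delta=o(1)$ positive and smaller than all the finitely many nonzero gaps involving arm 1. The rewards of arm 1 now matter only on the following event $E$: after $t$ rounds the counts are $(n,m,l)$, arm 2 has sample mean $x_2$, and arm 3 has index below $h$. On $E$, round $t+1$ goes to arm 1 if $S=\sum_{v\le n}(X^{(1)}_v-a)$ is positive, and to arm 2 if it is negative.

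Let $N^+$ and $N^-$ be the final counts of arm 1 for the two signs of $S$. They depend only on the rewards of arms 2 and 3, and agree off $E$. By (2),
$$\text{bias}=\tfrac12\,\mathbb E|S|\cdot\mathbb E\big[1/N^+-1/N^-\big].$$

On $E$, arm 2 has produced $m-j$ zeros. Arm 3 has produced at least $l-i$, since one fewer would raise its index by $c/l$, which would put it above $h$. Call a table of the first $T$ rewards of these two arms *minimal* if it lies in $E$ and has exactly $(m-j)+(l-i)$ zeros. In a minimal table the sample means after round $t$ are $x_2,x_3$, and no zeros follow.

We show that a minimal table exists and that $N^+<N^-$ for every minimal table. These tables then determine the sign of the bias as $q\to0$ with $t$ fixed.

**A minimal table exists.** Let arm 2 begin with $j$ nonzero rewards followed by $m-j$ zeros. Let arm 3 begin with $i$ nonzero rewards followed by $l-i$ zeros.

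Suppose that after $s<t$ rounds the counts are $(n-d_1,m-d_2,l-d_3)$, with all $d_k\ge0$. An arm with $d_k=0$ has index below $h$. Some arm has $d_k\ge(t-s)/3$, and we claim that its index exceeds $h$. Concavity of the logarithm gives
$$r_s/r_t\ge r_s^2/r_t^2\ge1-\frac{t-s}{t-1}\ge1-\frac{3d_k}{t-1}.$$
If $k=1$, this implies $r_s/\sqrt{n-d_1}>r_t/\sqrt n$. If $k\in\{2,3\}$, the sample mean exceeds $x_k$ by at least $0.05\,d_k/t$, while the bonus falls short of its target value by at most $o(d_k/t)$. This proves the claim. By induction no arm overshoots its target count, so the table lies in $E$.

**Winning the comparison.** Suppose arm 1 receives round $t+1$. By (8), the index of arm 3 at count $l$ exceeds that of arm 2 at count $m$ at every later time. Another $d$ pulls change the index of arm 3, at any given time, by at least
$$\frac d{l+d}\big(c-x_3-r_T/\sqrt l\big)\ge0. \tag{9}$$
So arm 2 is never pulled again.

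Up to round $t^{1.1}$, arm 1 needs a bonus of at least $0.4-o(1)$ to be pulled. Its count is therefore at most $(13.75+o(1))\ln t$ at that time. Afterwards arm 3 has sample mean $0.9+o(1)$, and arm 1 can be pulled only at counts below $(6.25+o(1))\ln t$. Hence $N^+\le14\ln t$.

**Losing the comparison.** Suppose arm 2 receives round $t+1$. We show that arm 3 is never pulled again. Suppose it has not been pulled by round $s$, and arm 2 has count $m+d$ with $d\ge1$. By (8) and the analogue of (9), the index of arm 2 minus that of arm 3 is at least
$$0.09\,\frac d{m+d}-\frac{r_s-r_t}{\sqrt l}.$$
For $d>t$ this is at least $0.045-o(1)$. For $d\le t$, note that arm 1 has only $O(\ln t)$ pulls, because it needs a bonus of $0.4-o(1)$. So $r_s-r_t\le(s-t)/t\le(d+O(\ln t))/t$, and the subtracted term is $o(d/t)$. The difference is positive in both cases.

Consequently arm 2 is pulled in some round after $T/2$, with index $0.6+o(1)$. In that round the bonus of arm 1 is at most $0.5+o(1)$. Hence $N^-\ge(16-o(1))\ln t>N^+$. ∎
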